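# Reinforcement Learning in Factored MDPs Without Visit Counts or Optimism

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Kearns and Koller that a factored Markov decision process of known structure can be learned in polynomial time, given an approximate planner. Our algorithm keeps a moving average of each parameter. It usually acts greedily, and occasionally heads for a parameter chosen at random. The analysis needs no known states, confidence bounds, optimism or pigeonhole argument. We also show that a planner achieving any fixed fraction of the optimal return suffices to come within $\epsilon$ of the optimum, a step that the theorem asserts but its original proof does not supply.

## 1 Introduction

Kearns and Koller (1999) showed that learning reduces to planning in Markov decision processes (MDPs) whose transitions are described by a dynamic Bayesian network (DBN). Given the graph of the network and an approximate planner, their DBN-E³ algorithm attains near-optimal return in time polynomial in the number $\ell$ of network parameters, although the number of states may be exponential. Their proof, like the later ones we know of, keeps track of which parameters have been sampled often enough to be trusted, and steers the learner towards the others.

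In this paper, we show that the learner need not know which of its parameters are accurate. For each parameter, consider the policy that exercises it as often as possible *in the learner's current model*, however wrong that model may be. We call this policy a *probe*. The proof rests on two facts, each a few lines long:

- A model that is accurate along its own $\ell$ probes is accurate along every policy.
- A moving average becomes accurate along whatever policies are actually followed.

It is therefore enough to follow a random probe from time to time.

A separate lemma converts the multiplicative guarantee of the planner into an additive one. We obtain both cases of the original theorem, without needing the optimal return as an input. Our aim is simplicity, and our polynomial is much larger than the best known.

## 2 Preliminaries

We use the model of Kearns and Koller, whom we abbreviate KK. A state $\mathbf{x}$ of a *DBN-MDP* $M$ assigns values to finite-valued variables $X_1,\dots,X_n$. Action $a$ leads to $\mathbf{x}'$ with probability $\prod_i P_a(x_i'\mid\mathbf{u}_i)$, where $\mathbf{u}_i$ is the restriction of $\mathbf{x}$ to a parent set $\mathrm{Pa}_a(X_i')$. The factors are listed in *conditional probability tables* (CPTs). The reward $R(\mathbf{x})=\sum_j R_j(\mathbf{x})$ lies in $[0,R_{max}]$, and each $R_j$ is a real-valued table over a cluster of variables.

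The learner is given the parent sets and the reward tables, but not the CPTs. It follows a single trajectory, with no resets.

A *CPT entry* is a tuple $e=(a,i,\mathbf{u},y)$, with value $P_e=P_a(X_i'=y\mid\mathbf{u})$. There are $\ell$ entries, and those sharing $(a,i,\mathbf{u})$ form a *row*. A step $(\mathbf{x},a',\mathbf{x}')$ *tries* $e$ if $a'=a$ and $\mathbf{x}$ agrees with $\mathbf{u}$. It *hits* $e$ if also $x_i'=y$. (A row shared by several actions may be counted once and regarded as tried under each of them.)

For a *$T$-path* $p=(\mathbf{x}_1,a_1,\dots,\mathbf{x}_T,a_T,\mathbf{x}_{T+1})$, let $f_e(p)$ and $h_e(p)$ be the fractions of its $T$ steps that try and hit $e$, respectively.

A *policy* chooses an action as a function of the time and the state. A *mixture* draws a policy at random and then follows it. With the start state understood, $E^\pi$ denotes expectation over the $T$-path generated in $M$ by a policy or mixture $\pi$. Whether a step tries $e$ is settled before its outcome is drawn, so

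$$E^\pi h_e=P_e\,E^\pi f_e. \tag{1}$$

**Definition 2.1:** A *payoff* is a function $G$ from $T$-paths to $[0,1]$. It is *local* if it is given in the form
$$G(p)=\sum_{t=1}^T\sum_{j=1}^J g_j(t,a_t,\mathbf{x}_t),$$
where each $g_j$ is a real-valued table over the time, the action and a cluster of variables. A mixture is *$\beta$-optimal* for $G$, in a given MDP and from a given state, if no policy has an expected payoff larger by more than $\beta$. ∎

Each $f_e$ is a local payoff. So are the average and discounted $T$-step returns, once scaled into $[0,1]$.

**Definition 2.2:** For a known $\mu\in[0,1)$, a *$\mu$-approximation planner* takes a DBN-MDP with nonnegative rewards, a start state and a horizon. It returns a policy, executable in polynomial time, whose expected average reward over that horizon is at least $1-\mu$ times the optimum. ∎

As in KK, a call to the planner costs one step. So does an elementary operation on real numbers. Polynomial running times include the size of the given graphs and reward tables, which any such reduction must pass to the planner.

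In the undiscounted case, $U^*$ is the optimal asymptotic average return. We take the *mixing time* $T$ of the optimal policy to be its $\epsilon/2$-return mixing time [Kearns and Singh, 1998]. Thus its expected $T$-step average return is at least $U^*-\epsilon/2$ from every state.[^1] In the discounted case, $V^\pi$ and $V^*$ are the value functions for discount factor $\gamma$, and $V_{max}=R_{max}/(1-\gamma)$.

[^1]: Mixing in total variation works as well. If the chain is within $1/4$ of stationarity after $T_0$ steps from every state, then it is within $2^{-\lfloor t/T_0\rfloor}$ after $t$ steps [Levin and Peres, 2017, Chapter 4]. These bounds sum to $2T_0$, so $T=\lceil 4T_0R_{max}/\epsilon\rceil$ has the property we use.

## 3 Overview of Earlier Proofs

DBN-E³ calls an entry *known* once its visit count is large enough for a Chernoff bound to apply. It builds an induced DBN-MDP in which unknown rows lead to absorbing values. A simulation lemma, with a separate treatment of small probabilities, shows that this MDP is well estimated. An "Explore or Exploit" Lemma shows that the learner can either earn a high return or soon reach an unknown row. The Pigeonhole Principle limits how often the latter can happen.

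Later work replaced the explicit dichotomy by optimism, through factored versions of R-max [Guestrin *et al.*, 2002; Strehl, 2007], optimistic initialization [Szita and Lőrincz, 2009], or confidence sets [Osband and Van Roy, 2014; Xu and Tewari, 2020]. These are the simplest analyses we know of. Besides a simulation argument, they need a concentration bound holding simultaneously for all the adaptively sampled rows, a modified model that is proved optimistic, and an accounting of visits to poorly sampled rows. Lemmas 4.2 and 4.3 below replace all three.

There is also the matter of $\mu$. KK's theorem promises return $U^*-\epsilon$, but the exploitation bound derived in their Section 4.3 carries a factor $1-\mu$, which their accuracy parameters do not remove. The later analyses assume a near-optimal planner, or compete only with what their planner can achieve. Szita and Lőrincz remark that no planner is known to meet the multiplicative requirement without also achieving near-optimality. Lemma 4.4 shows that the first ability implies the second. Under the additive planning assumption of later work, that lemma can be skipped.

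Our ingredients have the following sources.

- The telescoping of products in Lemma 4.1 is standard for factored MDPs [Strehl, 2007; Osband and Van Roy, 2014].
- Ross and Bagnell (2012) train a model online on a mix of greedy and exploratory data, but assume that a good exploration distribution is supplied.
- Exploring with one policy per target is familiar from reward-free learning [Jin *et al.*, 2020], and Agarwal *et al.* (2020) compute covering policies inside the learned model. Closest to our scheme are Foster *et al.* (2021) and Amortila *et al.* (2024), who pair such policies with an online estimator in episodic problems. Lemma 4.2 is a version of this idea that covers CPT entries in place of states.
- Our update is the rule of Widrow and Hoff (1960), and Lemma 4.3 is the usual squared-distance argument for gradient descent [Zinkevich, 2003].
- Lusena *et al.* (2001, Theorem 4.7) chain copies of a process to widen a gap in a hardness proof. Lemma 4.4 adapts this device to factored rewards and uses it as an algorithm.

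We use none of these results as a black box.

## 4 The Probing Algorithm

Let $F$ be the local payoff that we wish to maximize. Let $\alpha\in(0,1]$ be an accuracy parameter, to be chosen later, and set

$$\beta=\frac{\alpha}{T\ell},\qquad K=\left\lceil\left(\frac{2T^2\ell^2}{\alpha^2}\right)^{4}\right\rceil,\qquad \eta=K^{-1/2}.$$

The algorithm keeps a model $\hat M$ with the given graphs and with CPT entries $\hat P_e$, initially uniform. It runs $K$ *episodes* of $T$ steps, each beginning where the previous one ended. In each episode it does the following.

1. In $\hat M$, from the current state, compute a $\beta$-optimal mixture $\pi_0$ for $F$, and a $\beta$-optimal mixture $\pi_e$ for each $f_e$. The $\pi_e$ are the probes.
2. With probability $1-\alpha$, follow $\pi_0$. Otherwise follow $\pi_e$ for a uniformly random entry $e$.
3. Using the observed path $p$, update every entry by
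$$\hat P_e\leftarrow\bigl(1-\eta f_e(p)\bigr)\hat P_e+\eta\,h_e(p).$$

Within a row, the $f_e$ all equal the sum of the $h_e$, so each row remains a probability distribution. Step 1 is implemented in Section 4.4.

We write $\hat E^\pi$ for expectation in $\hat M$, and put $\Delta_e=\hat P_e-P_e$. The analysis follows a single quantity, the model's error along a path:

$$D(p)=\sum_e|\Delta_e|\,f_e(p).$$

In the next two lemmas, the model and the start state are fixed and arbitrary.

### 4.1 The Simulation Lemma

The model predicts the payoff of a policy well if the policy meets little error, and this error may be measured in either MDP.

**Lemma 4.1:** *For every mixture $\pi$ and every payoff $G$,*
$$|E^\pi G-\hat E^\pi G|\le T\min\{E^\pi D,\ \hat E^\pi D\}.$$

**Proof:** By averaging, it suffices to prove each of the two bounds for a policy. A path is then determined by the $nT$ values drawn for the variables, which we list in order of time. Its probability is $q_1\cdots q_{nT}$ in $M$ and $\hat q_1\cdots\hat q_{nT}$ in $\hat M$. Here $q_s$ and $\hat q_s$ are the CPT entries for the $s$th value, in a row determined by the earlier values. Now

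$$\prod_s q_s-\prod_s\hat q_s=\sum_s q_1\cdots q_{s-1}\,(q_s-\hat q_s)\,\hat q_{s+1}\cdots\hat q_{nT}.$$

Apply the triangle inequality and sum over all paths. In term $s$, the later values sum out to $1$, the $s$th value gives the sum of $|\Delta_e|$ over its row, and the earlier values give an expectation in $M$. Adding over $s$ counts $|\Delta_e|$ once for each step that tries $e$. So the two path distributions are within $T\,E^\pi D$ in $L_1$ distance, which gives the first bound. Exchanging $M$ and $\hat M$ gives the second. ∎

### 4.2 The Probing Lemma

A probe may fail to reach its target, since it was planned in the wrong model. But it can fail only by running into some error of the model, and that is just as informative.

**Lemma 4.2:** *For every mixture $\pi$,*
$$\hat E^\pi D\le 2T\sum_e E^{\pi_e}D+\ell\beta.$$

**Proof:** By the choice of $\pi_e$, and then Lemma 4.1,

$$\hat E^\pi f_e\le\hat E^{\pi_e}f_e+\beta\le E^{\pi_e}f_e+T\,E^{\pi_e}D+\beta.$$

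Multiply by $|\Delta_e|$. Since $|\Delta_e|f_e\le D$ and $|\Delta_e|\le1$, we get $|\Delta_e|\,\hat E^\pi f_e\le(1+T)E^{\pi_e}D+\beta$. Now sum over $e$. ∎

### 4.3 The Learning Lemma

We next show that the paths actually taken meet little error, however the policies are chosen. Let $D_k$ be the value of $D$ on the path of episode $k$, under the model held during that episode. We write $\mathbb{E}$ for expectation over the whole run.

**Lemma 4.3:** $\displaystyle\frac1K\sum_{k=1}^K\mathbb{E}D_k\le\ell K^{-1/4}$.

**Proof:** Fix an entry $e$, and let $\Delta^{(k)}$ and $f^{(k)}$ be the values of $\Delta_e$ and $f_e$ in episode $k$. The update adds $\eta(h_e-f_e\hat P_e)$ to $\Delta_e$. The quantity in parentheses lies in $[-1,1]$. By (1), it has the same mean as $-f_e\Delta_e$ given the earlier episodes. Expanding the square,

$$\mathbb{E}\bigl[(\Delta^{(k+1)})^2\bigr]\le\mathbb{E}\bigl[(\Delta^{(k)})^2\bigr]-2\eta\,\mathbb{E}\bigl[f^{(k)}(\Delta^{(k)})^2\bigr]+\eta^2.$$

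Summing over $k$ gives

$$\frac1K\sum_k\mathbb{E}\bigl[f^{(k)}(\Delta^{(k)})^2\bigr]\le\frac{1+K\eta^2}{2\eta K}=K^{-1/2}.$$

As $f^{(k)}\le1$, the Cauchy–Schwarz inequality yields $\frac1K\sum_k\mathbb{E}\bigl[f^{(k)}|\Delta^{(k)}|\bigr]\le K^{-1/4}$. Now sum over $e$. ∎

### 4.4 The Planning Lemma

It remains to implement step 1. We ask the planner to win $m$ rounds of a game in a row, so that its loss of a factor $1-\mu$ is spread over all $m$ rounds.

**Lemma 4.4:** *Given $\hat M$, a start state $\mathbf{x}$, a local payoff $G$ and $\beta\in(0,1]$, one call to a $\mu$-approximation planner yields a $\beta$-optimal mixture for $G$. The time taken is polynomial in $T$, $1/\beta$, $\log\frac1{1-\mu}$ and the sizes of $\hat M$ and $G$.*

**Proof:** Let $\lambda=\beta/2$ and $m=1+\lfloor\lambda^{-2}\ln\frac1{1-\mu}\rfloor$. Let $b$ be the largest number in the tables $g_1,\dots,g_J$ of $G$. The game has $m$ rounds, each consisting of $T$ steps of $\hat M$ from $\mathbf{x}$. At step $t$ of a round, $J$ independent coins are tossed, and coin $j$ shows heads with probability $\exp(\lambda(g_j(t,a_t,\mathbf{x}_t)-b))$. The player wins if every toss in every round is heads.

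This game is a DBN-MDP of polynomial size. Add a clock variable, and make it a parent of each $X_i'$ so that the last step of each round restores $\mathbf{x}$. Add bits $Z_1,\dots,Z_J$, initially $1$, with

$$Z_j'=Z_{j-1}\wedge Z_j\wedge[\text{coin $j$ is heads}],\qquad Z_0\equiv1.$$

The parents of $Z_j'$ are just these two bits, the clock and the cluster of $g_j$. After the last round all coins are heads, so by time $H=mT+J$ any zero has reached $Z_J$. The reward is $Z_J$ when the clock reads $H$, and $0$ otherwise. Called with horizon $H$, the planner therefore returns a policy that wins with at least $1-\mu$ times the best possible probability.

Let $\sigma_r$ be the policy of $\hat M$ that it follows in round $r$ while all the bits are $1$. Given the path $p$ of a round, all of its tosses are heads with probability $c\exp(\lambda G(p))$, where $c=\exp(-\lambda TJb)$. So the planner's policy wins with probability $\prod_r\bigl(c\,\hat E^{\sigma_r}\exp(\lambda G)\bigr)$. Compare this with playing an optimal policy $\sigma^*$ for $G$ in every round. The constant $c$ cancels, leaving

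$$\prod_{r=1}^m\hat E^{\sigma_r}\exp(\lambda G)\ \ge\ (1-\mu)\bigl(\hat E^{\sigma^*}\exp(\lambda G)\bigr)^m. \tag{2}$$

For any policy $\sigma$, Jensen's inequality and the bound $\exp(z)\le1+z+z^2$ on $[0,1]$ give

$$\lambda\hat E^\sigma G\le\ln\hat E^\sigma\exp(\lambda G)\le\lambda\hat E^\sigma G+\lambda^2.$$

Taking logarithms in (2) and dividing by $m\lambda$, we obtain

$$\frac1m\sum_r\hat E^{\sigma_r}G\ \ge\ \hat E^{\sigma^*}G-\lambda-\frac{1}{m\lambda}\ln\frac1{1-\mu}\ \ge\ \hat E^{\sigma^*}G-\beta.$$

Thus the uniform mixture of $\sigma_1,\dots,\sigma_m$ is $\beta$-optimal. ∎

### 4.5 Assembling the Pieces

For the model and start state of episode $k$, let $\xi_k=T\max_\pi\hat E^\pi D$ and $F_k^*=\max_\pi E^\pi F$. Each probe is followed with probability $\alpha/\ell$. Hence, given the earlier episodes, the mean of $D_k$ is at least $(\alpha/\ell)\sum_eE^{\pi_e}D$. Lemmas 4.2 and 4.3 now give

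$$\frac1K\sum_k\mathbb{E}\,\xi_k\le2T^2\cdot\frac\ell\alpha\cdot\ell K^{-1/4}+T\ell\beta\le2\alpha.$$

By Lemma 4.1, the model evaluates every mixture to within $\xi_k$. The true loss $L_k=F_k^*-E^{\pi_0}F$ of the greedy mixture therefore lies between $0$ and $2\xi_k+\beta$, and so

$$\frac1K\sum_k\mathbb{E}L_k\le5\alpha. \tag{3}$$

Both cases of KK's theorem follow from (3) by Markov's inequality.

**Theorem 4.5:** *(Main Theorem) Let $M$ be a DBN-MDP with $\ell$ CPT entries, let $\epsilon>0$ and $0<\delta<1$, and suppose that a $\mu$-approximation planner is available.*

- *(Undiscounted case) Given the mixing time $T$ of the optimal policy, there is an algorithm whose actual average reward over its whole run exceeds $U^*-\epsilon$ with probability at least $1-\delta$.*
- *(Discounted case) There is an algorithm that halts in a state $\mathbf{x}$ and outputs a policy $\hat\pi$ such that $V^{\hat\pi}(\mathbf{x})\ge V^*(\mathbf{x})-\epsilon$ with probability at least $1-\delta$.*

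*The number of actions is polynomial in $1/\epsilon$, $1/\delta$, $\ell$, $R_{max}$, and $T$ or $1/(1-\gamma)$ respectively. The computation time is polynomial in these quantities and $\log\frac1{1-\mu}$.*

**Proof:** Decreasing $\epsilon$ to at most $R_{max}$ if necessary, we have $\alpha\le1$ in both cases below.

*Undiscounted case.* Run the algorithm with
$$F=\frac1{TR_{max}}\sum_{t=1}^TR(\mathbf{x}_t),\qquad\alpha=\frac{\epsilon\delta}{14R_{max}}.$$
Let $F_k$ be the payoff received in episode $k$, and $\bar F_k$ its mean given the earlier episodes. Probing costs at most $\alpha$, so $\bar F_k\ge F_k^*-L_k-\alpha$. By the choice of $T$, we have $R_{max}F_k^*\ge U^*-\epsilon/2$. The actual average reward $\frac{R_{max}}K\sum_kF_k$ is therefore at least $U^*-\epsilon/2-R_{max}Y$, where

$$Y=\alpha+\frac1K\sum_kL_k+\Bigl|\frac1K\sum_k(F_k-\bar F_k)\Bigr|\ \ge\ 0.$$

The differences $F_k-\bar F_k$ have mean zero, are uncorrelated, and lie in $[-1,1]$. So the last term has mean at most $K^{-1/2}\le\alpha$, and (3) gives $\mathbb{E}Y\le7\alpha$. By Markov's inequality, $R_{max}Y<\epsilon/2$ with probability at least $1-\delta$.

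*Discounted case.* Take
$$T=\left\lceil\frac{\ln(2V_{max}/\epsilon)}{1-\gamma}\right\rceil,\qquad F=\frac1{V_{max}}\sum_{t=1}^T\gamma^{t-1}R(\mathbf{x}_t),\qquad\alpha=\frac{\epsilon\delta}{10V_{max}}.$$
Choose $k$ uniformly from $\{1,\dots,K\}$, and halt after step 1 of episode $k$, in state $\mathbf{x}$. Output a policy $\hat\pi$ drawn from $\pi_0$, continued arbitrarily after $T$ steps. Rewards after time $T$ contribute between $0$ and $\epsilon/2$ to any value, so

$$V^*(\mathbf{x})-V^{\hat\pi}(\mathbf{x})\le\epsilon/2+V_{max}\bigl(F_k^*-E^{\hat\pi}F\bigr).$$

The last term is nonnegative, and by (3) its mean is at most $5\alpha V_{max}=\epsilon\delta/2$. By Markov's inequality, it is below $\epsilon/2$ with probability at least $1-\delta$.

In both cases the algorithm takes at most $KT=O(T^9\ell^8/\alpha^8)$ actions, and applies Lemma 4.4 at most $K(\ell+1)$ times. ∎

The proof is now complete. We add three remarks.

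- The theorem is somewhat stronger than KK's. Neither $U^*$ nor $V^*$ is an input, the number of actions does not depend on $\mu$, and the running time depends on $1/(1-\mu)$ only through its logarithm.

- Lemma 4.4 calls the planner at a horizon longer than $T$. This can be avoided if, as in KK, the optimal return is given and the planner accepts negative rewards, with its guarantee holding when the optimum is nonnegative. Calling it directly on $f_e$ replaces the term $\ell\beta$ in Lemma 4.2 by an overall factor $1/(1-\mu)$, which we offset by multiplying $K$ by $(1-\mu)^{-4}$. For $\pi_0$, call it on $F-\theta+\sqrt\alpha$, where $\theta\le F_k^*$ is $(U^*-\epsilon/2)/R_{max}$ or $(V^*(\mathbf{x})-\epsilon/2)/V_{max}$. If $\xi_k\le\sqrt\alpha$, the optimum in the model is nonnegative, and hence so is the value of the policy returned. In all cases, then, $E^{\pi_0}F\ge\theta-2\sqrt\alpha-\xi_k/\sqrt\alpha$. This shortfall averages at most $4\sqrt\alpha$, and Markov's inequality applies as before with a smaller $\alpha$.

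- The policy output in the discounted case depends on time, as $T$-step policies generally do. For a stationary randomized policy, apply Lemma 4.4 to the final model at every state encountered, and take the first action. In $\hat M$, each such choice has expected optimal action value within $(\beta+\gamma^T)V_{max}$ of the best, so the policy loses at most $1/(1-\gamma)$ times this amount. Passing to $M$ costs a further $2(\xi_k+\gamma^T)V_{max}$ at $\mathbf{x}$. The total is at most $2\epsilon/(1-\gamma)$ with probability at least $1-\delta$, and it suffices to rescale $\epsilon$.

## 5 Conclusions

Polynomial-time learning in a factored MDP does not require the learner to measure its own uncertainty. The error of a DBN model along a path is a sum of $\ell$ terms, so $\ell$ policies planned in that model suffice to expose the error, and a moving average removes whatever is exposed.

The price is the size of the polynomial, since the algorithm keeps probing entries that it has already learned. We do not know whether a better choice of probes and step sizes can match the rates of the optimistic algorithms with an equally short analysis.

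## References

[Agarwal *et al.*, 2020] A. Agarwal, S. Kakade, A. Krishnamurthy, and W. Sun. FLAMBE: Structural complexity and representation learning of low rank MDPs. In *Proc. NeurIPS*, 2020.

[Amortila *et al.*, 2024] P. Amortila, D. J. Foster, and A. Krishnamurthy. Scalable online exploration via coverability. In *Proc. ICML*, 2024.

[Foster *et al.*, 2021] D. J. Foster, S. M. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

[Guestrin *et al.*, 2002] C. Guestrin, R. Patrascu, and D. Schuurmans. Algorithm-directed exploration for model-based reinforcement learning in factored MDPs. In *Proc. ICML*, pages 235–242, 2002.

[Jin *et al.*, 2020] C. Jin, A. Krishnamurthy, M. Simchowitz, and T. Yu. Reward-free exploration for reinforcement learning. In *Proc. ICML*, 2020.

[Kearns and Koller, 1999] M. Kearns and D. Koller. Efficient reinforcement learning in factored MDPs. In *Proc. IJCAI*, 1999.

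[Kearns and Singh, 1998] M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. In *Proc. ICML*, pages 260–268, 1998.

[Levin and Peres, 2017] D. A. Levin and Y. Peres. *Markov Chains and Mixing Times*. American Mathematical Society, second edition, 2017.

[Lusena *et al.*, 2001] C. Lusena, J. Goldsmith, and M. Mundhenk. Nonapproximability results for partially observable Markov decision processes. *Journal of Artificial Intelligence Research*, 14, 2001.

[Osband and Van Roy, 2014] I. Osband and B. Van Roy. Near-optimal reinforcement learning in factored MDPs. In *Proc. NIPS*, pages 604–612, 2014.

[Ross and Bagnell, 2012] S. Ross and J. A. Bagnell. Agnostic system identification for model-based reinforcement learning. In *Proc. ICML*, 2012.

[Strehl, 2007] A. L. Strehl. Model-based reinforcement learning in factored-state MDPs. In *Proc. IEEE ADPRL*, 2007.

[Szita and Lőrincz, 2009] I. Szita and A. Lőrincz. Optimistic initialization and greediness lead to polynomial time learning in factored MDPs. In *Proc. ICML*, 2009. Extended version, arXiv:0904.3352.

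[Widrow and Hoff, 1960] B. Widrow and M. E. Hoff. Adaptive switching circuits. In *IRE WESCON Convention Record*, 1960.

[Xu and Tewari, 2020] Z. Xu and A. Tewari. Reinforcement learning in factored MDPs: Oracle-efficient algorithms and tighter regret bounds for the non-episodic setting. In *Proc. NeurIPS*, 2020.

[Zinkevich, 2003] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *Proc. ICML*, 2003.
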